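# From Metropolis to tunnelling: optimal scaling when Gibbs phases coexist

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian random walk Metropolis algorithm for a Gibbs distribution on $n$ lattice sites, with a smooth, strongly convex single-site potential and smooth, bounded, finite range interactions. We prove that the optimal acceptance rate never tends to zero, contrary to a prediction of Breyer and Roberts for models with a phase transition. Our sharp results need two further assumptions. The first is that relaxation takes more than order $n$ steps, as it does under long range order. The second is a bound on energy fluctuations, which holds always in two dimensions and at almost every temperature in any dimension. For steps of order $n^{-1/2}$, the spectral gap is then asymptotic to $1/n$ times that of an explicit Langevin diffusion, however small the latter is. If all phases have the same Fisher information, the acceptance rate 0.234 asymptotically maximises the gap among all step sizes. In general, a state dependent step that holds the local acceptance rate at 0.234 does asymptotically at least as well as every fixed step.

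## 1. Introduction and discussion of results

The Random Walk Metropolis algorithm is usually tuned to accept a fraction 0.234 of its proposals. Roberts *et al.* (1997) derived this rule for product targets from a diffusion limit over $O(n)$ iterations. Breyer and Roberts (1998) extended the limit to finite range Gibbs distributions, under a mixing condition that excludes phase transitions.

When several phases coexist, their limiting diffusion never leaves the phase in which it starts. Convergence is then governed by rare passages between phases, which no limit over $O(n)$ iterations can see. Breyer and Roberts conclude, without proof, that optimal tuning in this regime sends the acceptance rate to zero. This is plausible, since long jumps seem to be the way to cross a valley of low probability.

We show that this conclusion is false for smooth, bounded, finite range perturbations of strongly log-concave product measures. Under a weak bound on energy fluctuations, we also find the spectral gap of every slowly relaxing model of this kind, up to a factor $1+o(1)$ and in terms of a diffusion. If the phases have equal Fisher information, for instance because they are related by symmetry, the fastest passage between them occurs at acceptance rate 0.234.

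There are two reasons for this. First, a passage between phases costs only $o(n)$ in free energy. Even at the top of the barrier the configuration is therefore locally in equilibrium, and proposals are accepted at the usual rate.

The second reason is less apparent. The Metropolis chain does not diffuse isotropically, because rejections hinder motion along the gradient of the energy. For a standard Gaussian target this changes the spectral gap by a constant factor (see the end of Section 7). Our main step, Proposition 6, shows that slow modes make no use of that direction.

Later work on dependent targets has treated jump distances and diffusion limits (Yang *et al.*, 2020) and convergence of Dirichlet forms when the Gibbs measure is unique (Ning, 2022). Neither determines the spectral gap. Andrieu *et al.* (2024) bound the gap for strongly log-concave targets. Andrieu and Power (2026) compare it with the Langevin gap, without convexity but with a loss of constants. The lower bound in our Theorem 10 is due to them, and Lemma 8 sharpens their smoothing method. Bony *et al.* (2015) find sharp tunnelling rates for a random walk in fixed dimension at low temperature. A local 0.234 rule appears in Beskos *et al.* (2018) for ridged densities. We know of no earlier solution of the scaling problem for coexisting Gibbs phases.

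## 2. Overview of results

Let $d\ge2$, $V=\{1,\dots,N\}^d$, $n=N^d$ and $\Lambda_m=\{-m,\dots,m\}^d$, and let $\tau_k$ denote the shifts. Take a single-site potential $W$ and an interaction $U$ depending on the spins in $\Lambda_r$. For finite $\Lambda\subset\mathbb Z^d$ put
$$H_\Lambda(x)=\sum_{k\in\Lambda}W(x_k)+\sum_{k:(k+\Lambda_r)\cap\Lambda\ne\emptyset}U(\tau_kx),\qquad \pi_\Lambda(z,dx_\Lambda)\propto e^{-H_\Lambda(x_\Lambda,z_{\Lambda^c})}dx_\Lambda .$$
The target is $\pi\propto e^{-H}$ on $\mathbb R^V$. Here $H$ is $H_V$ with an arbitrary boundary condition, possibly depending on $n$, or its free or periodic version. We also write $\pi$ for the density, and $\|\cdot\|$ for the norm of $L^2(\pi)$.

Let $\mathcal G$ be the set of translation invariant Gibbs measures; its ergodic elements are the *phases*. The Fisher information of $\xi\in\mathcal G$ is $s(\xi)^2=\xi(\partial_0^2H_{\{0\}})$. Let $s_-$ and $s_+$ be the least and greatest values of $s(\xi)$. They coincide if all phases are related by spin flip or lattice symmetries of the model. Define
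$$a(x)=\frac{|\nabla H(x)|^2}{n},\qquad b(x)=\frac{\Delta H(x)}n,\qquad s(x)=\big(s_-^2\vee b(x)\wedge s_+^2\big)^{1/2}.$$

The algorithm proposes $x+\sigma Z$, with $Z$ standard normal in $\mathbb R^V$ and $\sigma=\ell/\sqrt n$. Usually $\ell$ is a constant. We also allow a *profile* $\ell:[s_-,s_+]\to(0,\infty)$, in which case $\sigma(x)=\ell(s(x))/\sqrt n$ and the Hastings acceptance rule is used. A sequence of profiles is *regular* if the functions $\log\ell_n$ are bounded and Lipschitz, uniformly in $n$.

Let $P$ be the transition operator and $\mathcal E(f)=\langle f,(I-P)f\rangle$. Denote the min-max values of $I-P$ by $0=\gamma_{n,0}\le\gamma_{n,1}\le\cdots$. The spectral gap is $\gamma_n(\ell)=\gamma_{n,1}$, and $\gamma_n^*$ is its supremum over all constants $\ell>0$. For constant $\ell$ we have $P\ge0$, since $\pi(x)\wedge\pi(y)$ and the Gaussian kernel are positive definite. So $\gamma_n(\ell)$ is then also the absolute gap.

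Let $L=\Delta-\nabla H\cdot\nabla$. Write $\lambda_{n,j}$, $j\ge 0$, for the eigenvalues of $-L$, and $\lambda_n=\lambda_{n,1}$ for its gap. The finite volume form of the Breyer–Roberts diffusion has speed, Dirichlet form and generator
$$v(x)=2\ell^2\,\Phi\big(-\ell s(x)/2\big),\qquad \mathcal D(f)=\tfrac12\int v|\nabla f|^2d\pi,\qquad \mathcal A=\tfrac12(vL+\nabla v\cdot\nabla),$$
where $\ell=\ell(s(x))$. The eigenvalues of $-\mathcal A$ are denoted by $\kappa_{n,j}$.

The function $u^2\Phi(-u/2)$ is strictly log-concave on $(0,\infty)$. Its maximiser is $u_*\approx2.38$, and "0.234" always stands for $2\Phi(-u_*/2)$.

Hypotheses (H1), on regularity, and (H2), on energy fluctuations, are stated in Section 3. Under (H1) alone, $\gamma_n^*$ is of order $\lambda_n/n$ and the optimal acceptance rate stays away from zero (Theorem 10). Thus $\lambda_n\to0$ says exactly that the best relaxation time is superlinear in $n$. This is so whenever there is long range order. Indeed, if the spatial average of a local Lipschitz function has variance bounded below, then using it as a test function gives $\lambda_n\le C/n$.

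Under (H1) and (H2), and for regular profiles, the diffusion describes the chain on every time scale longer than $n$, and $n\gamma_{n,j}\sim\kappa_{n,j}$ for all eigenvalues that tend to zero (Theorem 9). If also $\lambda_n\to0$ and $s_-=s_+=s$, then
$$\sup_{\ell>0}\Big|\frac{n\gamma_n(\ell)}{\lambda_n}-\ell^2\Phi(-\ell s/2)\Big|\longrightarrow0 .\tag{1}$$
Theorem 11 proves this and the following rule.

**Optimization Rule.** *Assume (H1), (H2) and $\lambda_n\to0$. If $s_-=s_+$, a fixed step size is asymptotically optimal exactly when its acceptance rate tends to 0.234. In general, use the step $u_*/(s(x)\sqrt n)$. Its acceptance rate tends to 0.234, and asymptotically no fixed step or regular profile has a larger gap.*

## 3. Hypotheses and Gibbs distributions

**Hypothesis (H1).** $W$ and $U$ are $C^4$. We have $\inf W''>0$, and $W'',W''',W''''$ are bounded. The function $U$ and its derivatives up to order four are bounded.

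This is a smooth version of Example 2 of Breyer and Roberts, and it is assumed from now on. Constants $c,C>0$ do not depend on $n$ or on the boundary condition, and estimates are asserted for large $n$.

We identify $V$ with a discrete torus. Then $\partial_i\partial_jH=0$ unless $i$ and $j$ are within distance $2r$. There is a constant $K$ bounding $\sum_j|\partial_i\partial_jH|$ and the analogous sums of third and fourth derivatives. In particular
$$|b|\le K,\qquad|\nabla b|\le K/\sqrt n,\qquad\|\nabla^2b\|_{\rm op}\le K/n .\tag2$$

**Standard facts** (Georgii, 1988; Bakry *et al.*, 2014).

(i) $\mathcal G$ is nonempty, convex and weakly compact. Each of its elements is a mixture of phases.

(ii) By the Bakry–Émery and Holley–Stroock criteria, the conditional law of any $m$ spins given the others satisfies logarithmic Sobolev and Poincaré inequalities, with constants depending only on $m$.

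(iii) $L$ has discrete spectrum, $C_c^\infty$ is a core for it, and $|\nabla e^{tL}f|\le e^{Kt}e^{tL}|\nabla f|$.

For a single-site conditional law, integration by parts gives $E(\partial_iH)^2=E\,\partial_i^2H$ and $\operatorname{Cov}(x_i,\partial_iH)=1$. Its variance is bounded above by (ii), so $s_->0$. Its variance is also at least $1/K$, so the test function $x_i$ gives $\lambda_n\le K$.

**Hypothesis (H2).** Let $\mathcal V_m(z)$ be the variance of $H_{\Lambda_m}$ under $\pi_{\Lambda_m}(z,\cdot)$. For every $\xi\in\mathcal G$, we have $m^{-d-2}\mathcal V_m\to0$ in $\xi$-probability.

Finite specific heat corresponds to $\mathcal V_m$ of order $m^d$, so (H2) asks for much less. It also permits phase transitions.

**Proposition 1.** *Hypothesis (H2) always holds if $d=2$. In any dimension, it holds for the model $(\beta W,\beta U)$ for Lebesgue almost every $\beta>0$.*

*Proof.* For a phase $\xi$, the $L^2$ ergodic theorem gives $\xi(\mathcal V_m)\le\operatorname{Var}_\xi(H_{\Lambda_m})=o(m^{2d})$. If $d=2$ then $2d=d+2$, and (H2) follows by mixing over phases.

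Now consider the pressure $p(\beta)=\lim|\Lambda|^{-1}\log\int e^{-\beta H_\Lambda}dx_\Lambda$, where the limit along cubes is uniform in the boundary condition. It is convex, so it has a second order expansion at almost every $\beta$. Rescale such a point to $\beta=1$. For $\xi\in\mathcal G$ and small $\theta$,
$$|\Lambda|^{-1}\log\xi(e^{-\theta H_\Lambda})\to p(1+\theta)-p(1).$$
Pack $\Lambda$ with $M$ translates of $\Lambda_m$, separated by corridors of width $2r$. Given the remaining spins, these blocks are independent. Jensen's inequality gives
$$\log\xi(e^{-\theta H_\Lambda})\ge-\theta\,\xi(H_\Lambda)+M\int\varphi_z(-\theta)\,\xi(dz),$$
where $\varphi_z\ge0$ is the cumulant generating function of the centred variable $H_{\Lambda_m}$ under $\pi_{\Lambda_m}(z,\cdot)$. Add the inequalities for $\pm\theta$, divide by $|\Lambda|$ and let $\Lambda$ grow. Then divide by $\theta^2$ and apply Fatou's lemma. The result is $\xi(\mathcal V_m)\le(2m+1+2r)^dp''(1)$. ∎

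The next two lemmas express local equilibrium. Put
$$G(\varepsilon)=\{x:|a-s^2|\le\varepsilon,\ |b-s^2|\le\varepsilon\}.$$

**Lemma 2.** *Let $\varepsilon>0$ and let $\phi$ be bounded, continuous and local. Each of the following sets has $\pi$-measure at most $e^{-cn}$, for some $c>0$:*

(i) *$\{n^{-1}\sum_{k\in V}\phi\circ\tau_k>\max_{\mathcal G}\xi(\phi)+\varepsilon\}$;*

(ii) *$G(\varepsilon)^c$;*

(iii) *$\{|x|^2>Cn\}$, for a suitable $C$.*

*Proof.* Part (i) is the usual large deviation bound (Föllmer and Orey, 1988), and we recall the argument. Let $\phi_m$ be the average of those translates of $\phi$ that depend only on $\Lambda_m$. For any $z_m$, the spatial averages of $\pi_{\Lambda_m}(z_m,\cdot)$ are tight and their limit points lie in $\mathcal G$. Hence
$$\limsup_m\sup_z\pi_{\Lambda_m}(z,\phi_m)\le\max_{\mathcal G}\xi(\phi).$$
Fix a large $m$ and pack the interior of $V$ with translates of $\Lambda_m$ as above. Apply Hoeffding's inequality conditionally on the corridors. The omitted terms form a fraction $O(1/m)+O(m/N)$ of the sum.

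(ii) Applying (i) to $\pm\partial_0^2H_{\{0\}}$ controls $b-s^2$. For $|t|\le1/(2K)$, the map $x\mapsto x-t\nabla H(x)$ is a diffeomorphism, so
$$1=\int e^{H(x)-H(x-t\nabla H)}\det(I-t\nabla^2H)\,d\pi\ge\int e^{n[t(a-b)-t^2(Ka/2+K^2)]}d\pi .$$
For such $t>0$, Markov's inequality gives $|a-b|\le t(Ka/2+K^2+1)$ outside a set of measure $2e^{-t^2n}$. Since $|b|\le K$, this implies first $a\le C$ and then $|a-b|\le Ct$. Take $t$ small.

(iii) The density of $\pi$ is at most $e^{Cn}$ times that of a product measure with Gaussian tails. ∎

**Lemma 3.**

(i) *$\lambda_n\ge e^{-o(n)}$.*

(ii) *If $\pi(\Xi_n)\le e^{-cn}$ and $\|g_n\|+\|\nabla g_n\|\le C$, then $\int_{\Xi_n}g_n^2\,d\pi\to0$.*

(iii) *If $f_n$ is a unit eigenfunction of $-L$ for $\lambda_n$, then $\|f_n\|_4\le e^{o(n)}$ and $\|\nabla f_n\|_4\le e^{o(n)}\lambda_n^{1/2}$.*

*Proof.* Cut $V$ into boxes $Q$ with sides between $m$ and $2m$, and delete the interactions involving two different boxes. This gives a product measure $\tilde\pi=\bigotimes\tilde\pi_Q$ with $|\log d\pi/d\tilde\pi|\le Cn/m$. By tensorisation and bounded perturbation, $\lambda_n\ge c_me^{-Cn/m}$. As $m$ is arbitrary, (i) follows.

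Let $\nu=g^2\pi$ be a probability measure. Write $\nu_Q$ and $\pi_Q$ for conditional laws given the spins outside $Q$, so that $|\log d\pi_Q/d\tilde\pi_Q|\le Cm^{d-1}$. Tensorisation of relative entropy gives
$$\operatorname{KL}(\nu|\pi)\le\sum_Q\int\operatorname{KL}(\nu_Q|\tilde\pi_Q)\,d\nu+\frac{Cn}m\le\sum_Q\int\operatorname{KL}(\nu_Q|\pi_Q)\,d\nu+\frac{C'n}m .$$
By Standard Fact (ii), for every $\varepsilon>0$ we obtain
$$\operatorname{Ent}_\pi(g^2)\le C_\varepsilon\|\nabla g\|^2+\varepsilon n\|g\|^2 .\tag3$$
The entropy inequality gives $cn\int_{\Xi_n}g^2d\pi\le\operatorname{Ent}_\pi(g^2)+\|g\|^2\log2$. This proves (ii), in the manner of Guo *et al.* (1988).

By Gross's theorem (Bakry *et al.*, 2014, Section 5.2), (3) implies $\|e^{tL}\|_{2\to4}\le e^{\varepsilon n/4}$ for some $t=t(\varepsilon)$ independent of $n$. Since $f_n=e^{\lambda_nt}e^{tL}f_n$ and $\lambda_n\le K$, part (iii) follows from this and Standard Fact (iii). ∎

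## 4. Random Walk Metropolis algorithm

Fix $x$. Write $\ell=\ell(s(x))$, $\zeta=\sigma(x)Z$ and $A=\sigma(x)\nabla H(x)$. Let $q_x$ be the density of $\zeta$, and let $\mathbb E$ denote expectation over $Z$. Define
$$\rho_t=\frac{\pi(x+t\zeta)\,q_{x+t\zeta}(\zeta)}{\pi(x)\,q_x(\zeta)}\quad(|t|\le1),\qquad\Omega_t=\rho_{-t}\wedge\rho_{1-t}\quad(0\le t\le1).$$
The proposal is accepted with probability $\alpha=\Omega_0=1\wedge\rho_1$.

We have
$$\mathcal E(f)=\tfrac12\iint\big[\pi(x)q_x(\zeta)\wedge\pi(x+\zeta)q_{x+\zeta}(\zeta)\big]\big(f(x+\zeta)-f(x)\big)^2d\zeta\,dx .$$
Bound the squared increment by $\int_0^1(\zeta\cdot\nabla f(x+t\zeta))^2dt$ and take $x+t\zeta$ as the new variable. For $f\in H^1(\pi)$ this gives
$$n\mathcal E(f)\le\mathcal I(\nabla f),\qquad\mathcal I(u)=\tfrac12\int_0^1\!\!\int\ell^2\,\mathbb E[(u\cdot Z)^2\Omega_t]\,d\pi\,dt .\tag4$$

The bound on the Hessian gives
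$$\pi(x-t\zeta)\wedge\pi(x+(1-t)\zeta)\le\pi(x-t\zeta)^{1-t}\pi(x+(1-t)\zeta)^t\le\pi(x)e^{K|\zeta|^2/8}.\tag5$$
Expanding each local term of $H$ separately gives
$$\big|H(x+t\zeta)-H(x)-tA\cdot Z-\tfrac12t^2\ell^2b\big|\le\tfrac12t^2\ell^2\mathcal R,\tag6$$
where
$$\mathcal R=\frac1n\big|Z\cdot\nabla^2H\,Z-\Delta H\big|+\frac Cn\sum_i\big(\sigma|Z_i|^3\wedge Z_i^2\big).$$
By Bernstein's inequality, for each $\varepsilon>0$ there are $\sigma_0,c>0$ such that
$$\mathbb P(\mathcal R>\varepsilon)\le Ce^{-cn}\quad\text{for all }x\text{ and all }\sigma\le\sigma_0 .\tag7$$

**Lemma 4.** *Take a regular sequence of profiles with values in $[\ell_0,\ell_1]$, and define $\Theta_t$ by*
$$\log\rho_t=-tA\cdot Z-\tfrac12t^2\ell^2b+\Theta_t .$$
*The following hold uniformly in $x$, $t$ and unit vectors $e$.*

(i) *$\Theta_t\to0$ in probability, and each moment of $e^{|\Theta_t|}1_{\{|\zeta|\le2\ell_1\}}$ is bounded.*

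(ii) *$\mathbb E[(e\cdot Z)^2\Omega_t]\le C$.*

(iii) *If $\varepsilon_n\to0$, $x\in G(\varepsilon_n)$ and $e\perp\nabla H(x)$, then $\mathbb E\,\Omega_t$ and $\mathbb E[(e\cdot Z)^2\Omega_t]$ both equal $2\Phi(-\ell s(x)/2)+o(1)$.*

*In particular, the stationary acceptance rate is $\int2\Phi(-\ell s/2)\,d\pi+o(1)$.*

*Proof.* Put $w=\log(\sigma(x+t\zeta)/\sigma(x))$, which is bounded. The logarithm of the ratio of proposal densities in $\rho_t$ is
$$-nw+\tfrac12|Z|^2(1-e^{-2w})=(|Z|^2-n)w+O(|Z|^2w^2).$$
Now $|w|\le C|b(x+t\zeta)-b(x)|$. By (2), $\mathbb E|w|\le C/n$, and $|w|\le C/\sqrt n$ when $|\zeta|\le2\ell_1$. With (6) and (7), this shows that $\Theta_t\to0$ in probability. It also shows that
$$|\Theta_t|\le C\big(1+n^{-1/2}\big||Z|^2-n\big|\big)\quad\text{when }|\zeta|\le2\ell_1,$$
which proves (i).

If $|\zeta|>2\ell_1$, every $q_y(\zeta)$ is at most the $N(0,\ell_1^2I/n)$ density at $\zeta$. By (5), this event contributes $o(1)$ to the expectations in (ii) and (iii). On its complement, $\Omega_t\le\rho_{-t}^{1-t}\rho_{1-t}^t$, and the terms in $A\cdot Z$ cancel. So $\Omega_t$ has bounded moments there, which proves (ii).

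On $G(\varepsilon_n)$, both $u^2=|A|^2$ and $\ell^2b$ equal $\ell^2s^2+o(1)$. We may therefore replace $\Omega_t$ in (iii) by
$$e^{tA\cdot Z-t^2u^2/2}\wedge e^{-(1-t)A\cdot Z-(1-t)^2u^2/2}.$$
This variable is independent of $e\cdot Z$. Its mean is the overlap of the densities of $N(tu^2,u^2)$ and $N(-(1-t)u^2,u^2)$, which is $2\Phi(-u/2)$. The last assertion follows from the case $t=0$ and Lemma 2(ii). ∎

We next show that long jumps do not help.

**Lemma 5.** *Let $f_n$ be as in Lemma 3. There is $\sigma_0>0$ such that, for every constant step $\sigma=\ell/\sqrt n$,*
$$\frac{n\mathcal E(f_n)}{\lambda_n}\le\begin{cases}C\ell^2e^{-c\ell^2},&\sigma\le\sigma_0,\\ e^{-cn},&\sigma>\sigma_0.\end{cases}$$
*The stationary acceptance rate is at most $Ce^{-c(\ell^2\wedge n)}$.*

*Proof.* Put $\varepsilon=s_-^2/4$ and $y=\ell^2s_-^2/4$. First let $\sigma\le\sigma_0$, with $\sigma_0$ small. By (5), $\mathbb E\,\Omega_t^4\le e^{K\ell^2}$ for every $x$.

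If $x\in G(\varepsilon)$ and $\mathcal R\le\varepsilon$, then (6) gives
$$-\log\Omega_t\ge\max\{-tA\cdot Z+t^2y,\ (1-t)A\cdot Z+(1-t)^2y\}.$$
The right side is nonnegative, and it is at least $y/8$ when $|A\cdot Z|\le y/4$. As $|A|^2\le C\ell^2$, we get
$$\mathbb E\,\Omega_t^2\le e^{-y/4}+2e^{-c\ell^2}+\big(Ce^{K\ell^2-cn}\big)^{1/2}\le Ce^{-c'\ell^2}\quad\text{on }G(\varepsilon).$$
Here we used $\ell^2\le\sigma_0^2n$, decreasing $\sigma_0$ if necessary.

Lemmas 2(ii) and 3(iii) give $\int_{G(\varepsilon)^c}|\nabla f_n|^2d\pi\le e^{-cn}\lambda_n$. For small $\sigma_0$ this absorbs the factor $e^{K\ell^2}$. Now use (4) and $\mathbb E[(u\cdot Z)^2\Omega_t]\le\sqrt3\,|u|^2(\mathbb E\,\Omega_t^2)^{1/2}$. The case $t=0$ also bounds the acceptance rate.

Next let $\sigma>\sigma_0$. One of $|x\cdot Z|$ and $|(x+\sigma Z)\cdot Z|$ is at least $\sigma|Z|^2/2$. Hence, with $X\sim\pi$ independent of $Z$, the acceptance rate satisfies
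$$\bar\alpha=\mathbb E\int\pi(x)\wedge\pi(x+\sigma Z)\,dx\le2\,\mathbb P\big(|X\cdot Z|\ge\sigma_0|Z|^2/2\big)\le e^{-cn},$$
by Lemma 2(iii) and Gaussian tail bounds. Finally, $\mathcal E(f_n)\le2\|f_n\|_4^2\,\bar\alpha^{1/2}$, and Lemma 3(i) and (iii) finish the proof. ∎

## 5. Slow modes of the limiting diffusion

Lemma 4 identifies the motion of the chain only on $G(\varepsilon_n)$, and only orthogonally to $\nabla H$. We now show that slow functions depend on nothing else. The error has to be small relative to $\|\nabla F\|$, which may itself be exponentially small.

Let $\Pi(x)$ be the orthogonal projection onto $\nabla H(x)^\perp$. Let $\nu_R(x)$ be the point nearest to $n^{-1/2}\nabla H(x)$ in the ball of radius $R$ about the origin. The map $\nu_R$ has Lipschitz constant at most $K/\sqrt n$.

**Proposition 6.** *Assume (H1) and (H2), and let $0<\delta_n\to0$. There is a sequence $\varepsilon_n\to0$ such that, uniformly over $F$ in the domain of $L$ with $\|LF\|\le\delta_n\|\nabla F\|$,*
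$$\|\nabla F-u_F\|\le o(1)\,\|\nabla F\|,\qquad\text{where }u_F=1_{G(\varepsilon_n)}\Pi\nabla F .$$

*Proof.* Take any sequence of such functions with $\|\nabla F\|=1$. By approximation, and after doubling $\delta_n$, we may assume $F\in C_c^\infty$. Write $F_i=\partial_iF$, $H_{ij}=\partial_i\partial_jH$, and so on, and put $L_i=\partial_i^2-H_i\partial_i$. Integration by parts gives
$$\langle L_iF,L_jF\rangle=\int(F_{ij}^2+H_{ij}F_iF_j)\,d\pi .\tag8$$
Summing over $i$ and $j$, we find $\sum\|F_{ij}\|^2\le\delta_n^2+K$. Lemma 3(ii), applied to $|\nabla F|$, then shows that $\int_{G(\varepsilon)^c}|\nabla F|^2d\pi\to0$ for each $\varepsilon$. Since the sequence was arbitrary, this is uniform in $F$. It therefore remains true for some $\varepsilon_n\to0$.

Put $R=s_++1$ and $g=\nu_R\cdot\nabla F$. Then $\|g\|\le R$ and $\|\nabla g\|\le C$. On $G(\varepsilon_n)$ we have $\nu_R=n^{-1/2}\nabla H$ and $|\nu_R|\ge s_-/2$. It thus remains to prove that $\|g\|\to0$.

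*Step 1: localisation.* Fix $m$ and define the weights
$$p_k=m^{-d}\prod_{\iota=1}^d(1-|k_\iota|/m)_+ .$$
They sum to one and are supported in $\Lambda_m$. For $k$ in the torus $V$, let $\mathsf E_k$ denote conditional expectation given the spins outside $k+\Lambda_m$, and put
$$X_k=\sum_ip_{i-k}F_iH_i,\qquad L^{(k)}=\sum_ip_{i-k}L_i .$$
Then $\sum_kX_k=\nabla F\cdot\nabla H$. Since $\nu_R$ is $n^{-1/2}\nabla H$ multiplied by a factor in $(0,1]$,
$$\|g\|^2\le n^{-1/2}\sum_k\int gX_k\,d\pi .$$

For any test function $u$, integration by parts gives $\int u^2H_i^2\,d\pi=\int(2uu_iH_i+u^2H_{ii})\,d\pi$. Hence $\|uH_i\|^2\le4\|u_i\|^2+2K\|u\|^2$. Taking $u=F_i$, we obtain
$$\sum_k\|X_k\|^2\le\sum_i\|F_iH_i\|^2\le C.$$
Standard Fact (ii) gives $\sum_k\|g-\mathsf E_kg\|^2\le C_m\|\nabla g\|^2$. So replacing $g$ by $\mathsf E_kg$ in the $k$-th term costs $C_mn^{-1/2}$ in total, and
$$\|g\|^2\le n^{-1/2}\sum_k\int(\mathsf E_kg)(\mathsf E_kX_k)\,d\pi+o(1).\tag9$$

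*Step 2: $F$ is slow in most boxes.* Let $\bar p(j)=\sum_kp_kp_{k+j}$. Then $\bar p(0)\le m^{-d}$ and
$$0\le\bar p(0)-\bar p(j)=\tfrac12\sum_k(p_k-p_{k+j})^2 .$$
For $j\in\Lambda_{2r}$ this is at most $Cm^{-d-2}$. By (8),
$$\begin{aligned}\sum_k\|L^{(k)}F\|^2&=\bar p(0)\|LF\|^2-\sum_{i,j}\big(\bar p(0)-\bar p(i-j)\big)\int(F_{ij}^2+H_{ij}F_iF_j)\,d\pi\\&\le m^{-d}\delta_n^2+Cm^{-d-2}.\end{aligned}\tag{10}$$
The terms $F_{ij}^2$ were dropped because they have a favourable sign, and $C$ does not depend on $m$. This comparison of squared generators follows Knabe (1988), with tapered weights as in Gosset and Mozgunov (2016).

*Step 3: energy fluctuations.* Integrating by parts inside the box gives
$$\mathsf E_kX_k=-\mathsf E_k\big[(L^{(k)}F)(H-\mathsf E_kH)\big].$$
Alternatively, $\mathsf E_kH_i^2=\mathsf E_kH_{ii}\le K$ for $i$ in the box, so $(\mathsf E_kX_k)^2\le K\,\mathsf E_k\sum_ip_{i-k}F_i^2$. These two bounds combine to give $|\mathsf E_kX_k|\le\psi_k^{1/2}Y_k$, where
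$$\psi_k=1\wedge m^{-d-2}\mathsf E_k(H-\mathsf E_kH)^2,\qquad Y_k^2=m^{d+2}\mathsf E_k(L^{(k)}F)^2+K\,\mathsf E_k\sum_ip_{i-k}F_i^2 .$$
By (10), $\sum_k\|Y_k\|^2\le C+m^2\delta_n^2$.

The function $\psi_k$ depends only on spins outside the box, so $\int(\mathsf E_kg)^2\psi_k\,d\pi\le\int g^2\psi_k\,d\pi$. Except for a fraction $O(m/N)$ of sites near the boundary, $\psi_k=\psi^{(m)}\circ\tau_k$, where $\psi^{(m)}=1\wedge m^{-d-2}\mathcal V_m$ is bounded, continuous and local. Applying Cauchy–Schwarz in (9) gives, for each fixed $m$,
$$\|g\|^4\le C\int g^2\,\frac1n\sum_k\psi^{(m)}\circ\tau_k\,d\pi+o(1),\tag{11}$$
with $C$ independent of $m$.

*Step 4: uniformity over phases.* The functions $\xi\mapsto\xi(\psi^{(m)})$ are continuous and uniformly bounded on the compact set $\mathcal G$. By (H2) they tend to zero pointwise, and hence weakly in $C(\mathcal G)$. Given $\eta>0$, Mazur's lemma provides a finite convex combination $\psi$ of the $\psi^{(m)}$ with $\max_{\mathcal G}\xi(\psi)\le\eta$. Inequality (11) holds for $\psi$ as well.

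By Lemma 2(i), the spatial average of $\psi$ is at most $2\eta$ outside a set of measure $e^{-cn}$. By Lemma 3(ii), that set contributes $o(1)$ to (11). Thus $\limsup\|g\|^4\le2C\eta R^2$, and $\eta$ was arbitrary. ∎

Now fix a regular sequence of profiles. Let $\mathcal S(\delta)$ be the spectral subspace of $-\mathcal A$ for $[0,\delta]$. The speed $v$ is bounded above and below, and $|\nabla v|\le C/\sqrt n$ by (2). So $\mathcal A$ and $L$ have the same domain. For $F\in\mathcal S(\delta)$ we have $\|\mathcal AF\|^2\le\delta\,\mathcal D(F)$, and therefore
$$\|LF\|\le C(\delta^{1/2}+n^{-1/2})\|\nabla F\| .$$
Proposition 6 thus applies to $\mathcal S(\delta_n)$ whenever $\delta_n\to0$.

## 6. Identifying the diffusion limit

Throughout this section the sequence of profiles is regular, with values in $[\ell_0,\ell_1]$.

**Lemma 7.** *Assume (H1) and (H2). If $\delta_n\to0$, then $n\mathcal E(F)\le(1+o(1))\mathcal D(F)$ uniformly over $F\in\mathcal S(\delta_n)$.*

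*Proof.* The form $\mathcal I$ in (4) is nonnegative and quadratic. By Lemma 4, $\mathcal I(u)\le C\|u\|^2$ and $\mathcal I(u_F)\le(1+o(1))\mathcal D(F)$. Apply Proposition 6 and the triangle inequality for $\mathcal I^{1/2}$. ∎

For the reverse inequality we have to smooth an arbitrary function. We average it over an approximation to the law of an accepted move, which loses almost nothing in the directions orthogonal to $\nabla H$.

**Lemma 8.** *Assume (H1). For each $\eta>0$ there are linear maps $T:L^2(\pi)\to H^1(\pi)$ such that*
$$\|f-Tf\|^2\le C_\eta\,\mathcal E(f),\qquad\|\nabla Tf\|^2\le C_\eta\,n\mathcal E(f),\tag{12}$$
*and, for any $\varepsilon_n\to0$ and uniformly in $f$,*
$$\tfrac12\int_{G(\varepsilon_n)}v\,|\Pi\nabla Tf|^2d\pi\le(1+\eta+o(1))\,n\mathcal E(f).\tag{13}$$

*Proof.* Take a large $R>\ell_1(s_++1)$. Constants in this proof may depend on $R$. Choose a $C^1$ function $\theta\ge0$ with bounded derivative, vanishing on $[R^2/2,\infty)$, such that
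$$(1\wedge e^{-u})-2e^{-R^2/2}\le\theta(u)\le1\wedge e^{-u}.$$
Choose a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,2]$ and to 0 on $[4,\infty)$.

Put $B(x)=\ell(s(x))\,\nu_{R/\ell_0}(x)$. This field is bounded and has Lipschitz constant $C/\sqrt n$. Either $B=A$, which is the case on $G(\varepsilon_n)$, or $|B|\ge R$ and $A$ is a positive multiple of $B$. Define
$$\omega(B,z)=\frac{\theta(B\cdot z+|B|^2/2)\,\chi(|z|^2/n)}{\bar\theta(B)},\qquad Tf(x)=\mathbb E\big[f(x+\sigma(x)Z)\,\omega(B(x),Z)\big],$$
where $\bar\theta(B)$ is chosen so that $\mathbb E\,\omega=1$. The function $\bar\theta$ is bounded below and has bounded gradient on the range of $B$. Moreover,
$$\bar\theta(B)\ge2\Phi(-|B|/2)-2e^{-R^2/2}-o(1).\tag{14}$$

On the support of $\omega$ we have $|\zeta|\le2\ell_1$. We also have $A\cdot Z\le R^2/2$ there, in both of the cases above. By Lemma 4(i), the reciprocal $1/\alpha$ of the acceptance probability, restricted to this support, has bounded moments.

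It suffices to consider bounded $f$, since the estimates then extend $T$ by continuity. For such $f$, the function $Tf$ is locally Lipschitz. Differentiating the kernel of $T$ in a unit direction $e$, and using $T1=1$, gives almost everywhere
$$\partial_eTf=\sigma^{-1}\mathbb E\big[(f(x+\zeta)-f(x))S_e\big],$$
where
$$S_e=(e\cdot Z)\omega-e\cdot\nabla_z\omega+\partial_e\sigma\,\big[(|Z|^2-n)\omega-Z\cdot\nabla_z\omega\big]+\sigma\,\partial_eB\cdot\nabla_B\omega .$$
Since $|\nabla\sigma|\le C/n$, the last two terms tend to zero in every $L^p$, uniformly in $x$ and $e$. The first two have bounded moments. The second also tends to zero in every $L^p$ if $e\perp B$.

Let $\Gamma(x)=\mathbb E[\alpha\,(f(x+\zeta)-f(x))^2]$, so that $\int\Gamma\,d\pi=2\mathcal E(f)$. By Cauchy–Schwarz,
$$|Tf-f|^2\le\Gamma\,\mathbb E[\omega^2/\alpha],\qquad|\partial_eTf|^2\le\sigma^{-2}\,\Gamma\,\mathbb E[S_e^2/\alpha].$$
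This proves (12).

Now let $x\in G(\varepsilon_n)$ and $e\perp\nabla H(x)$, and put $Y=A\cdot Z+|A|^2/2$. By Lemma 4(i), $\alpha/(1\wedge e^{-Y})\to1$ in probability. Also $\theta(Y)^2/(1\wedge e^{-Y})\le\theta(Y)$, and $Y$ is independent of $e\cdot Z$. The moment bounds allow passage to the limit, and give
$$\mathbb E[S_e^2/\alpha]\le1/\bar\theta(A)+o(1).$$
By (14), if $R$ is large enough in terms of $\eta$, then $v/\bar\theta(A)\le(1+\eta+o(1))\ell^2$. Take the supremum over $e$ and integrate to obtain (13). ∎

**Theorem 9.** *Assume (H1) and (H2), and take a regular sequence of profiles.*

(a) *If $j_n\ge1$ and $\lambda_{n,j_n}\to0$, then $n\gamma_{n,j_n}/\kappa_{n,j_n}\to1$.*

(b) *If $t_n\to\infty$, then in the operator norm of $L^2(\pi)$,*
$$\sup_{t\ge t_n}\big\|e^{-nt(I-P)}-e^{t\mathcal A}\big\|\to0 .$$

*Proof.* Given $\eta>0$ and $0<\delta_n\to0$, let $Jf$ be the orthogonal projection of $Tf$ onto $\mathcal S(\delta_n)$. Since $\|Tf-Jf\|^2\le\mathcal D(Tf)/\delta_n$, (12) gives
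$$\|f-Jf\|^2\le C_\eta\,n\mathcal E(f)/\delta_n .\tag{15}$$
For $F=Jf$, spectral orthogonality and Proposition 6 give
$$\mathcal D(F)=\tfrac12\int v\,\nabla F\cdot\nabla Tf\,d\pi=\tfrac12\int v\,u_F\cdot\nabla Tf\,d\pi+o(1)\|\nabla F\|\,\|\nabla Tf\| .$$
Apply Cauchy–Schwarz and (13) to the integral, and (12) to the error. This yields
$$\mathcal D(Jf)\le(1+\eta+o(1))\,n\mathcal E(f).\tag{16}$$

(a) Write $j=j_n$, $\kappa=\kappa_{n,j}$ and $\gamma=\gamma_{n,j}$. By the min-max principle, $\kappa$ is comparable to $\lambda_{n,j}$, so $\kappa\to0$. Take $\delta_n=\kappa^{1/2}$. Lemma 7, applied on the span of the first $j+1$ eigenfunctions of $-\mathcal A$, gives $n\gamma\le(1+o(1))\kappa$.

Conversely, choose a subspace of dimension $j+1$ on which $n\mathcal E(f)\le(n\gamma+\kappa/n)\|f\|^2$. By (15), $\|f-Jf\|\le o(1)\|f\|$ there, so $J$ preserves its dimension. By (16), $\kappa\le(1+\eta+o(1))(n\gamma+\kappa/n)$. Let $\eta\downarrow0$.

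(b) It suffices to treat an arbitrary sequence $t\to\infty$. Put $\delta_n=t^{-1/2}$, $\mathsf X=nt(I-P)$ and $\mathsf Y=-t\mathcal A$. For $\|g\|=1$,
$$\langle g,(1+\mathsf X)^{-1}g\rangle=\sup_f\{2\langle g,f\rangle-\|f\|^2-nt\,\mathcal E(f)\},$$
and the same formula holds for $\mathsf Y$ with $\mathcal D$ in place of $n\mathcal E$.

In the formula for $\mathsf X$, insert the projection of $(1+\mathsf Y)^{-1}g$ onto $\mathcal S(\delta_n)$. As $t\delta_n\to\infty$, Lemma 7 gives
$$\langle g,(1+\mathsf X)^{-1}g\rangle\ge\langle g,(1+\mathsf Y)^{-1}g\rangle-o(1).$$
In the formula for $\mathsf Y$, insert $Jf$ with $f=(1+\mathsf X)^{-1}g$. Since $nt\,\mathcal E(f)\le1$, (15) and (16) give the reverse inequality with error $\eta+o(1)$.

Both bounds are uniform in $g$, so the difference of the resolvents tends to zero in norm. Finally, $e^{-y}$ is a uniform limit on $[0,\infty)$ of polynomials in $(1+y)^{-1}$. ∎

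For constant steps $P\ge0$, so $e^{-nt(I-P)}$ may be replaced by $P^{\lfloor nt\rfloor}$ in (b). The laws of the chain and the diffusion are then close in total variation at any such time, from any initial density bounded in $L^2(\pi)$. This includes the time scale on which the phase changes.

## 7. Optimal scaling

**Theorem 10.** *Assume (H1). Then $c\lambda_n\le n\gamma_n^*\le C\lambda_n$. If constants $\ell_n$ satisfy $\liminf\gamma_n(\ell_n)/\gamma_n^*>0$, then they stay in a compact subset of $(0,\infty)$, and their acceptance rates stay in a compact subset of $(0,1)$.*

*Proof.* For $\ell=1$, (12) and $\lambda_n\le K$ give
$$\operatorname{Var}_\pi f\le2\|f-Tf\|^2+2\|\nabla Tf\|^2/\lambda_n\le Cn\mathcal E(f)/\lambda_n .$$
This is the lower bound. Since $\gamma_n(\ell)\le\mathcal E(f_n)$, Lemma 5 gives the upper bound. It also shows that $n\gamma_n(\ell_n)/\lambda_n\to0$ along any subsequence on which $\ell_n$ tends to $0$ or $\infty$. The claim on acceptance rates then follows from Lemma 4. ∎

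Call constants $\ell_n$ *asymptotically optimal* if $\gamma_n(\ell_n)/\gamma_n^*\to1$.

**Theorem 11.** *Assume (H1), (H2) and $\lambda_n\to0$.*

(a) *If $s_-=s_+=s$, then (1) holds. Constants $\ell_n$ are asymptotically optimal if and only if their acceptance rates tend to 0.234. If $\ell$ is instead drawn afresh at each iteration from an arbitrary law, which may depend on $n$, the gap is at most $(1+o(1))\gamma_n^*$.*

(b) *In general, every limit point of an asymptotically optimal sequence of constants lies in $[u_*/s_+,\,u_*/s_-]$.*

(c) *The acceptance rate of the profile $\ell^*(s)=u_*/s$ tends to 0.234. Moreover $\gamma_n(\ell^*)\ge(1-o(1))\gamma_n^*$, and $\gamma_n(\ell^*)\ge(1-o(1))\gamma_n(\ell_n)$ for every regular sequence of profiles.*

*Proof.* (a) Here $v$ is constant, so $\kappa_{n,1}=\ell^2\Phi(-\ell s/2)\lambda_n$. Consider a subsequence on which $\ell_n$ converges in $[0,\infty]$. If the limit is positive and finite, the difference in (1) tends to zero by Theorem 9(a). Otherwise both of its terms tend to zero, the first by Lemma 5. This proves (1). Hence asymptotic optimality is equivalent to $\ell_n\to u_*/s$.

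If $\ell_n\to\ell\in(0,\infty)$, the acceptance rate tends to $2\Phi(-\ell s/2)$ by Lemma 4. It tends to 0 if $\ell_n\to\infty$, by Lemma 5. It tends to 1 if $\ell_n\to0$, by (6) and Lemma 2(ii). So it tends to 0.234 exactly when $\ell_n\to u_*/s$.

The same subsequence argument, using Lemmas 5 and 7, gives
$$n\mathcal E(f_n)/\lambda_n\le\ell^2\Phi(-\ell s/2)+o(1)$$
uniformly in $\ell>0$. The function $f_n$ does not depend on $\ell$, and the Dirichlet form of a mixture is the mixture of the Dirichlet forms. Integrating over $\ell$ proves the last assertion.

(b) By Theorem 10 the sequence is regular. Suppose that $\ell_n\to\ell>u_*/s_-$ along a subsequence. Since $u^2\Phi(-u/2)$ is strictly decreasing beyond $u_*$, the speed for $\ell_n$ is everywhere at most $1-c$ times the speed for the constant $u_*/s_-$. The same inequality holds for $\kappa_{n,1}$. By Theorem 9(a), this contradicts optimality. The other endpoint is treated in the same way.

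(c) The acceptance rate is given by Lemma 4. The profile $\ell^*$ maximises $v(x)$ at every $x$, so it maximises $\kappa_{n,1}$. Theorem 9(a) gives the comparison with regular sequences. By Theorem 10, these include the asymptotically optimal constants. ∎

In a phase $\xi$, the limiting acceptance rate is $2\Phi(-\ell s(\xi)/2)$. Part (b) therefore says that, at the best fixed step size, 0.234 lies between the smallest and largest acceptance rates of the phases.

**Example (a ferromagnet with a stretched exponentially small gap).** Take periodic boundary conditions with $N$ even, and
$$H(x)=\frac w2\sum_kx_k^2-J\sum_{\{j,k\}\text{ edge}}\sin x_j\sin x_k,\qquad w,J>0 .$$
Hypothesis (H1) holds. By Proposition 1, (H2) holds for all parameters if $d=2$, and for almost all $(w,J)$ if $d\ge3$.

Differentiating twice gives
$$s(\xi)^2=w+2J\,\xi\Big(\sum_{\iota=1}^d\sin x_0\sin x_{e_\iota}\Big).$$
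The expectation on the right is a subgradient of the pressure as a function of $J$. By convexity, $s_-=s_+$ for all but countably many $J$.

We check that $\lambda_n\le e^{-cN}$ when $J$ is large, for given $w$. Put $y_k=\sin x_k$. Call a unit cube or square *bad* unless $y>\frac12$ at all its corners or $y<-\frac12$ at all its corners. A bad cube has an edge with $y_jy_k\le\frac12$. So if every cube is bad, then $\sum y_jy_k\le(d-2^{-d})n$. Comparing with configurations in which every $y_k$ exceeds $1-2^{-d-2}/d$, we see that this event has probability at most $\delta^n$, where $\delta=C_we^{-J2^{-d-1}}$. By the chessboard estimate (Biskup, 2009), any $k$ given cubes are all bad with probability at most $\delta^k$.

Work in one coordinate plane, which is a two-dimensional torus. For small $\delta$, with probability at least $1-e^{-cN}$, it contains no $*$-connected set of $N/2$ bad squares. On that event, planar duality gives a *cross* on which $y>\frac12$ throughout or $y<-\frac12$ throughout. Here a cross is a connected subgraph containing closed paths in two independent homology classes.

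Any two crosses intersect. Hence the 1-Lipschitz function
$$f(x)=\max_{\text{crosses }\mathcal C}\ \min_{k\in\mathcal C}y_k$$
exceeds $\frac12$ in the first case and is below $-\frac12$ in the second. The two cases are equally likely. Truncating $f$ at $\pm\frac12$ gives a function with variance at least $\frac18$ and $\|\nabla f\|^2\le e^{-cN}$, which proves the claim.

Thus, for $d=2$ and all large $J$ outside a countable set, the algorithm needs at least $e^{c\sqrt n}$ steps to relax at every step size, and the asymptotically optimal acceptance rate is exactly 0.234.

We close with the limits of these results. The condition $\lambda_n\to0$ cannot be removed from (1). For $H=|x|^2/2$ we have $\lambda_n=s=1$. The test function $H$ gives
$$\limsup n\gamma_n(\ell)\le\mathbb E[Y^2(1\wedge e^{-Y})],\qquad Y\sim N(\ell^2/2,\ell^2).$$
At $\ell=u_*$ the bound equals $2(u_*^2/4-1)\approx0.83$ times the value in (1). This slowing of the energy also appears in the transient analysis of Jourdain *et al.* (2014).

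Boundary conditions that select a single phase may leave $\lambda_n$ bounded away from zero, and then Theorem 11 does not apply. We have not established (H2) at exceptional temperatures when $d\ge3$, nor treated unbounded interactions or non-Gaussian increments. Theorem 10 needs neither (H2) nor $\lambda_n\to0$.
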